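# Distributed Sign SGD With Random Skips and a Constant Error Discount: An Error Floor With Two Exceptions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** CompSkipDSGD transmits fixed-scale signs, lets machines skip communication, and multiplies the stored error by a discount $\gamma$. Its published analysis lets $\gamma$ tend to one, whereas its experiments use $\gamma=0.9$. We determine which constant discounts can work for the momentum-free algorithm with constant scales, data-independent random skips, and bounded Lipschitz sample gradients. Let $r\in(0,1)$ be the probability that a worker leaves a coordinate unsent. Unless $r=\gamma=1/2$ or $r=\gamma=(\sqrt5-1)/2$, every scale fails on some one-dimensional convex problem. With probability tending to one as the step size vanishes, the gradient stays above a positive constant depending only on $\gamma$ and $r$. This holds for any number of workers if the server relays their average, and for sufficiently many workers if it also compresses and skips. At the two exceptional pairs, used by both workers and server, suitable scales give average squared gradient norms $O(T^{-1/2})$ and $O(T^{-1/4}\log^2T)$ respectively, with dimension-dependent constants.

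**INDEX TERMS** Discounted error feedback, skipped communication, lower bounds, self-similar measures.

## I. INTRODUCTION

Error feedback stores what a compressor discards and adds it to the next gradient [2], [3]. If a machine stays silent, whole gradients accumulate in this memory. Phuong, Phong, and Fukushima [1] therefore discount the memory by a factor $\gamma$ in their algorithm CompSkipDSGD. They recommend $\gamma=0.9$, but derive their $O(1/\sqrt T)$ bound with $\gamma=1-1/(T+1)$. We ask how far that guarantee can be extended to a constant discount.

Discounted memories also appear in [4]. Moayedikia [5] gives upper bounds with an additive floor for a compressed-momentum method, and an example in which the discarded mass grows. The closest result we know is [6], which identifies the shift of averaged top-$k$ SGD as $\gamma\to1$. It lists a fixed discount, partial participation, and two-way compression as outside its scope. Both [5] and [6] concern contractive compressors. A sign of fixed scale is not contractive, as inputs near zero show, and we use no contraction inequality.

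Without skips, the encoder of [1] is a leaky sigma-delta modulator, whose mean response is a devil's staircase [7]. All this suggests that a constant discount must bias training. We show that random skips can remove the bias, and identify when they do.

### A. OUR CONTRIBUTION

Put $\varphi=(\sqrt5-1)/2$ and $\mathcal E=\{(\tfrac12,\tfrac12),(\varphi,\varphi)\}$. We prove the following for the momentum-free algorithm under Assumptions 1–3 below.

- If $(\gamma,r)\notin\mathcal E$, there is an error floor whose height is independent of the scales (Theorem 1). When the server also compresses, we need sufficiently many workers and small steps.
- At $(\frac12,\frac12)$, the rate $O(1/\sqrt T)$ holds with a constant discount and fixed scales (Theorem 2).
- At $(\varphi,\varphi)$, any accuracy is reached with large enough scales (Theorem 3).

**TABLE 1.** Results on discounted memory.

| Paper | Compressor | Discount | Skips | Result |
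|---|---|---|---|---|
| [7] | fixed-scale sign | constant | no | response to constant inputs |
| [1] | fixed-scale sign | $\gamma\to1$ | yes | stated $O(1/\sqrt T)$ rate |
| [5] | cone projection | constant | no | upper bound with a floor |
| [6] | top-$k$ | $\gamma\to1$ | no | asymptotic shift |
| This paper | fixed-scale sign | constant | yes | classification of all $(\gamma,r)\in(0,1)^2$ |

Technically, an encoder with small inputs sends alternating signs, except when a discounted sum of its inputs crosses a random threshold. The skips generate this threshold, which acts like a dither [8]. The response is unbiased to first order only if the threshold is uniformly distributed near zero.

The threshold law is a self-similar measure with one orientation-reversing map. Absolutely continuous golden-ratio examples of this kind, including step densities, are already known [9], [10]. We need a converse, and prove it using algebraic conjugates. A related classification for refinable splines appears in [11]. Skewed noise and virtual iterates are standard tools for sign methods [3].

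## II. THE ALGORITHM AND ITS ANALYSIS

An *encoder* with scale $c>0$ and discount $\gamma\in(0,1)$ receives numbers $g_t$ and coins $b_t\in\{0,1\}$. With $a_t=g_t/c$, $e_0=0$ and $\operatorname{sign}(0)=1$, it computes
$$p_t=a_t+\gamma e_t,\qquad \Delta_t=b_t\operatorname{sign}(p_t),\qquad e_{t+1}=p_t-\Delta_t.\tag{1}$$
The coin is one, a *send*, when the machine does not skip and the coordinate survives random dropping. We write $r=\mathbf P(b_t=0)$ and $\beta=1-r$ for workers. Tildes denote server quantities.

**Algorithm 1.** Start from $x_0=0\in\mathbb R^d$. For $t=0,1,\dots$:

1. Worker $i\le M$ feeds each coordinate of $\nabla\ell(x_t,\xi_{t,i})$ to an encoder of scale $c$, and transmits $\Delta_{t,i}$.
2. The server computes $\bar\Delta_t=\frac1M\sum_i\Delta_{t,i}$.
3. A *relaying server* sets $v_t=\bar\Delta_t$. An *encoding server* feeds $c\bar\Delta_t$ to encoders of scale $\tilde c$ and sets $v_t=\tilde\Delta_t$.
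4. All workers set $x_{t+1}=x_t-\eta_tv_t$.

With the encoding server this is CompSkipDSGD, with the zero momentum and the aggregation weights used in the analysis of [1]. Let $f(x)=\mathbf E_\xi\ell(x,\xi)$.

*Assumption 1:* $f(0)-\inf f\le1$.

*Assumption 2:* Each $\nabla\ell(\cdot,\xi)$ is $1$-Lipschitz in the Euclidean norm, and $\|\nabla\ell\|_\infty\le1$.

*Assumption 3:* The data are i.i.d. Coin vectors are independent across machines and iterations, and independent of the data. The probabilities $r,\tilde r\in(0,1)$ are constant.

Coins within one vector may be dependent, as they are when a machine skips. Other finite bounds in Assumptions 1 and 2 reduce to these by rescaling the loss. Our assumptions imply Assumptions 1–4 of [1].

For deterministic steps $\eta_t\ge0$, put $\eta_{-1}=0$ and $V=\sum_{t\ge0}(\eta_t-\eta_{t-1})^+$. For a constant, decaying, or warm-up-then-decay schedule, $V$ is the largest step.

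**Theorem 1:** Let $(\gamma,r)\in(0,1)^2\setminus\mathcal E$ and let Assumption 3 hold. There are $m_0,\pi_0,H>0$, depending only on $(\gamma,r)$, with the following property. For every $c>0$ there are $m\ge m_0$ and a one-dimensional convex problem satisfying Assumptions 1 and 2 for which the event $\Omega=\{f'(x_t)=m\text{ for all }t\}$ obeys these bounds.

(a) With the relaying server and any $M$, $\mathbf P(\Omega)\ge1-HV$. For non-increasing steps of any size, also $\mathbf P(\Omega)\ge\pi_0^M$.

(b) With the encoding server, there are $M_0,\tilde H$, depending only on $\gamma,r,\tilde r,c,\tilde c$, such that $\mathbf P(\Omega)\ge1-\tilde HV$ for all $M\ge M_0$.

For the positive results, take a constant step $\eta>0$ and write $\mathcal A_T=\frac1T\sum_{t<T}\mathbf E\|\nabla f(x_t)\|^2$.

**Theorem 2:** Under Assumptions 1–3, let $\gamma=r=\tilde r=\frac12$, $c=2$, $\tilde c=4$ and $\eta\le\frac12$. For either server and every $M$,
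$$\mathcal A_T\le C\Big(\frac1{\eta T}+\eta\Big),$$
where $C$ depends only on $d$. The choice $\eta=T^{-1/2}$ gives $O(T^{-1/2})$.

**Theorem 3:** Under Assumptions 1–3, let $\gamma=r=\tilde r=\varphi$. There are $C,\delta_0>0$, depending only on $d$, such that the following holds. If $0<\delta\le\delta_0$, $c=\frac1{(1-\gamma)\delta}$, $\tilde c=\frac c{(1-\gamma)\delta^2}$ and $\eta\le\delta^3$, then for either server and every $M$,
$$\mathcal A_T\le C\Big(\frac1{\eta\delta^3T}+\delta^2\log^2\frac1\delta\Big).$$
The choice $\delta=T^{-1/8}$, $\eta=\delta^3$ gives $O(T^{-1/4}\log^2T)$.

Fix either server, with $\tilde r=r$. Call $(\gamma,r)$ *tunable* if, for every $d$ and $\varepsilon>0$, some scales give $\limsup_{\eta\to0}\limsup_{T\to\infty}\mathcal A_T\le\varepsilon$ for all $M$ and all problems satisfying Assumptions 1–3. The three theorems immediately yield a classification.

**Corollary 1:** A pair in $(0,1)^2$ is tunable if and only if it belongs to $\mathcal E$.

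The proofs use the lemmas in the appendix and the following notation. The $\sigma$-field $\mathcal F_t$ contains all data and coins before time $t$. For one encoder, $\sigma_t$ is its last nonzero message before $t$, or $1$ if there is none. A *repeat* occurs when $\Delta_t=\sigma_t$. Put $R_t=\Delta_t$ at repeats and $R_t=0$ otherwise. Then
$$\Delta_t=R_t+\tfrac12(\sigma_{t+1}-\sigma_t).\tag{2}$$
For a real sequence $w$, let $S_s(w)=\sup_{t\ge s}\sum_{\tau=s}^{t-1}w_\tau\ge0$.

*Proof of Theorem 1:* Take the law of $\xi\in[-\frac12,\frac12]$, with mean $m$, from Lemma 3. Define
$$f'(x)=\min\{m,(m+1+x)^+\},\qquad\ell(x,\xi)=f(x)+(\xi-m)x.$$
Then $f$ is convex, $f(0)-\inf f=m+m^2/2\le1$, and Assumption 2 holds. On $[-1,\infty)$ the sample gradient is $\xi$. It therefore suffices to run the algorithm with gradients $\xi_{t,i}$ throughout, and to bound the probability that this run goes below $-1$. In this run the workers are independent.

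Each level set $\{s:\eta_s>y\}$ is a union of intervals, and one starts at $s$ exactly when $\eta_{s-1}\le y<\eta_s$. Integrating over $y$ gives
$$\sup_t(-x_t)\le\sum_{s\ge0}(\eta_s-\eta_{s-1})^+S_s(v).\tag{3}$$

(a) Here $S_s(v)\le\frac1M\sum_iS_s(\Delta_{\cdot,i})$. Lemma 3(i) and Markov's inequality give the first bound. For non-increasing steps only $s=0$ contributes to (3), and that term vanishes with probability at least $\pi_0^M$.

(b) It suffices to bound $\mathbf ES_s(v)$ uniformly in $s$ and $M\ge M_0$. Take $h,t_0$ from Lemma 3(ii), and put $\tilde h=ch/(2\tilde c)$. We always have $|\tilde e_t|\le P:=(1+c/\tilde c)/(1-\gamma)$. Choose $n$ with $\gamma^nP<\min\{1,\tilde h\}$.

Consider $l$ consecutive steps with $\tilde a_t\le-\tilde h$. There $\tilde e_{t+1}\le\max\{\gamma\tilde e_t,1\}$, so $\tilde e_t\le1$ after the first $n$ steps. From then on a positive message leaves a negative error, and the next nonzero message is negative. Thus there are at most $n+1$ positive repeats.

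Also, $n$ silent steps followed by a send produce the message $-1$. Two such patterns in succession produce a negative repeat. Mark $\lfloor l/(2n+2)\rfloor$ disjoint pieces of length $2n+2$, and let $Q$ count those with this double pattern. By (2), the $l$ messages sum to at most $n+2-Q$.

Now take a block of $t_0+l$ steps and condition on its past. By Lemma 3(ii) and Chebyshev's inequality, its last $l$ server inputs are all at most $-\tilde h$, except with probability $4l/(Mh^2)$. The conditional mean of the block sum is therefore at most
$$t_0+n+2-\Big\lfloor\frac l{2n+2}\Big\rfloor\tilde r^{2n}(1-\tilde r)^2+\frac{8l^2}{Mh^2}.$$
Choose $l$ and then $M_0$ to make this at most $-1$. By Azuma's inequality, $i$ consecutive blocks sum to at least $y\ge0$ with probability at most $\exp(-(y+i)^2/(8i(t_0+l)^2))$. Summing over $i$ and integrating over $y$ bounds $\mathbf ES_s(v)$, since an unfinished block adds at most $t_0+l$. ∎

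*Proof of Theorem 2:* Constants may depend on $d$. Worker and server inputs satisfy $|a_t|,|\tilde a_t|\le\frac12$. Fix a coordinate $j$ and an integer $0\le N\le t/2$, and use the notation of Lemma 5, so that $s=t-2N$.

Applying Lemma 4 to a worker from time $s$ gives, for $t-N\le\tau\le t$,
$$\mathbf E[\Delta_{\tau,i}|\mathcal F_s]=\tfrac12\partial_jf(x_s)+O(N\eta+2^{-N}),\qquad \mathbf P(|p_{\tau,i}|\le6\zeta\,|\,\mathcal F_s)=O(N\eta+2^{-N}).$$
Hence $\mathbf E[\Theta|\mathcal F_s]=O((N+1)(N\eta+2^{-N}))$. Apply Lemma 4 to the encoding server from time $t-N$, with reference inputs $\Delta^\circ_\tau/2$ and tolerance $\Theta$. For either server we obtain
$$\|\mathbf E[v_t|\mathcal F_{t-2N}]-\kappa G_N\|\le\varepsilon_N:=C(N+1)(N\eta+2^{-N}),\tag{4}$$
where $G_N=\nabla f(x_{t-2N})$, and $\kappa=\frac12$ (relaying) or $\kappa=\frac14$ (encoding).

Let $K=\lceil\log_2(1/\eta)\rceil$ and $t\ge2K$. Write $G_0=G_K+\sum_{N<K}(G_N-G_{N+1})$. The $N$th difference is $\mathcal F_{t-2N}$-measurable and has norm $O(\eta)$. Use (4) on each term, together with $\langle G_N-G_{N+1},G_N\rangle\ge\frac12(\|G_N\|^2-\|G_{N+1}\|^2)$. This gives
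$$\mathbf E\langle G_0,v_t\rangle\ge\frac\kappa2\mathbf E\|G_0\|^2+\mathbf E\Big[\frac\kappa2\|G_K\|^2-\varepsilon_K\|G_K\|\Big]-O(\eta)\sum_{N<K}\varepsilon_N.$$
The bracket is at least $-\varepsilon_K^2/(2\kappa)=-O(\eta)$, and $\sum_{N<K}\varepsilon_N=O(1)$. By smoothness,
$$\mathbf E[f(x_{t+1})-f(x_t)]\le-\tfrac12\kappa\eta\,\mathbf E\|\nabla f(x_t)\|^2+O(\eta^2).$$
The first $2K$ steps change $f$ by $O(K\eta)=O(1)$ and contribute $O(K/T)=O(1/(\eta T))$ to $\mathcal A_T$. Summation finishes the proof. ∎

*Proof of Theorem 3:* Constants may depend on $d$. Lemma 2 applies to workers with parameter $\delta$, and to the server with parameter $\delta^2$. Choose $k=O(\log(1/\delta))$ valid for both. Fix a coordinate $j$ and use Lemma 5 with $N=4k$ and $s=t-8k$. Its tolerance is $\zeta=O(k\delta^4)$, so $6\zeta\le\delta^2$ for small $\delta_0$.

For a worker and $s+3k\le\tau\le t$, put $Y=\sum_{l=0}^{\tau-s}\gamma^la^\circ_{\tau-l,i}$. Then $|Y|\le\delta$, $|Z_\tau-Y|=O(\delta^2)$ and $\mathbf E[Y|\mathcal F_s]=\delta\,\partial_jf(x_s)+O(\delta^2)$. With $\kappa$ from Lemma 2(c),
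$$\mathbf E[R_{\tau,i}|\mathcal F_s]=\kappa\delta\,\partial_jf(x_s)+O(k\delta^2).\tag{5}$$
By Lemma 2(d), the same formula holds for $\Delta_{\tau,i}$ when $\tau\ge t-N$. Lemmas 2(c) and 5 also give $\mathbf E[\Theta|\mathcal F_s]=O(k\delta^2)$.

For the encoding server, $\tilde Z_t=(1-\gamma)\delta^2\sum_l\gamma^l\bar\Delta_{t-l}$. Define $\tilde Y$ by replacing $\bar\Delta_\tau$ with $\Delta^\circ_\tau$ for $\tau\ge t-N$. Then $|\tilde Y|\le\delta^2$ and $|\tilde Z_t-\tilde Y|\le2\delta^2\Theta$. Lemma 2(c), applied from time $t-N$, yields
$$\mathbf E[\tilde R_t|\mathcal F_s]=\kappa^2\delta^3\partial_jf(x_s)+O(k\delta^4).\tag{6}$$

For the encoding server let $(w_t,\bar\sigma_t,\omega,\kappa')=(\tilde R_t,\tilde\sigma_t,\delta^2,\kappa^2)$. For the relaying server use the worker averages of $R_t$ and $\sigma_t$, with $\omega=1$ and $\kappa'=\kappa$. By (5), (6) and Lemma 2(a),
$$\mathbf E[w_t|\mathcal F_s]=\kappa'\omega\delta\nabla f(x_s)+O(k\omega\delta^2),\qquad\mathbf E\|w_t\|=O(\omega).$$
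Put $y_t=x_t+\eta\bar\sigma_t/2$. By (2), $y_{t+1}=y_t-\eta w_t$, and $\|y_t-x_s\|=O(k\eta)$. Smoothness and Young's inequality give
$$\mathbf E[f(y_{t+1})-f(y_t)]\le-\eta\omega\delta\Big(\frac{\kappa'}2\mathbf E\|\nabla f(x_s)\|^2-O(k^2\delta^2+k\eta/\delta)\Big).$$
Sum over $8k\le t<T+8k$, using $\eta\le\delta^3$, $\omega\ge\delta^2$ and $f(y_{8k})-\inf f=O(1)$. ∎

## III. EXAMPLES

### A. THE PUBLISHED SETTINGS

The experiments of [1] use $\gamma=0.9$ and retain each worker coordinate with probability $0.3$. Table 2 lists the resulting values of $r$ and of $\alpha=\log r/\log\gamma$. By Lemma 1(a), the threshold falls below a small level $z$ with probability of order $z^\alpha$.

**TABLE 2.** Worker settings used in [1].

| Skip probability | 0.15 | 0.30 | 0.45 | 0.60 |
|---|---|---|---|---|
| $r$ | 0.745 | 0.790 | 0.835 | 0.880 |
| $\alpha$ | 2.79 | 2.24 | 1.71 | 1.21 |

Theorem 1 covers all four pairs. It is a worst-case statement without momentum, so it does not conflict with the reported accuracies. A skip probability of $2/3$ would give $\alpha=1$, but the floor remains because $(0.9,0.9)\notin\mathcal E$.

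### B. THE EFFECT OF MORE COMMUNICATION

Take $\gamma=\frac12$, $c=2$, a relaying server, and no coordinate dropping. Workers that skip on a fair coin attain $O(1/\sqrt T)$. If they skip with any smaller positive probability, there is an error floor. Communicating more can therefore destroy convergence.

## IV. CONCLUSION

Under Assumptions 1–3, momentum-free CompSkipDSGD with a common silence probability is tunable at exactly two constant discounts, and at one of them it attains $O(1/\sqrt T)$. We have not determined the best rate at the golden ratio, the effect of momentum, or whether Theorem 1(b) holds for small $M$.

## APPENDIX HELPING LEMMAS

Constants in Lemmas 1–4 depend only on $(\gamma,r)$ unless stated otherwise. For a worker's encoder, $\mathcal G_t$ contains all data, including future data, and all coins before $t$. For the server's encoder it also contains all future worker coins. In both cases $\mathcal F_t\subseteq\mathcal G_t$, the input $a_t$ is $\mathcal G_t$-measurable, and the encoder's coins $b_t,b_{t+1},\dots$ are independent of $\mathcal G_t$.

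Consider the following chain on $[0,\gamma]$, started at $\bar u_0=0$:
$$\bar u_{t+1}=\begin{cases}\gamma\bar u_t&\text{if }b_t=0,\\ \gamma(1-\bar u_t)&\text{if }b_t=1.\end{cases}\tag{7}$$
Both maps contract by $\gamma$, so there is a unique stationary law. Let $U$ have this law, and let $\Phi(z)=\mathbf P(U\le z)$.

**Lemma 1:** (a) $\Phi$ is continuous, $\Phi(0)=0$, $\Phi(z)>0$ for $z>0$, and $\Phi(\gamma z)=r\Phi(z)$ for $z<1-\gamma$.

(b) $\Phi$ is linear on some interval $[0,z_0]$, $z_0>0$, if and only if $(\gamma,r)\in\mathcal E$. In that case $\Phi$ is Lipschitz.

*Proof:* (a) After a send the chain is at least $\gamma(1-\gamma)$. This gives the scaling relation, and hence $\Phi(0)=0$. Also $\Phi(\gamma^n)\ge r^n$. If there were atoms, take the largest point $z>0$ of maximal mass. Its mass is a convex combination of the masses at $z/\gamma$ and $1-z/\gamma$. Then $z/\gamma$ also has maximal mass, a contradiction.

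(b) Let $\nu$ be the law of $U/\gamma$, and put $A(v)=\gamma v$ and $B(v)=1-\gamma v$. Then $\nu=rA_*\nu+\beta B_*\nu$. For $(\frac12,\frac12)$ the uniform law on $[0,1]$ solves this equation. For $(\varphi,\varphi)$ a solution has density proportional to $1$ on $(0,\varphi)$ and to $\varphi$ on $(\varphi,1)$. One checks this on the three intervals cut out by $\varphi^2$ and $\varphi$, using $\varphi+\varphi^2=1$.

Conversely, suppose $\Phi$ is linear near zero. Part (a) forces $r=\gamma$. Put $\lambda=1/\gamma-1$. The distributional derivative $J$ of $\nu$ satisfies
$$J=A_*J-\lambda B_*J,\tag{8}$$
and $0$ is an isolated point of its support $D\subseteq[0,1]$.

*The support is finite.* Otherwise let $v_->0$ and $v_+$ be its least and greatest accumulation points. By (8), $A(D)\subseteq D\cup B(D)$. As $\gamma v_-<v_-$, the point $\gamma v_-$ is an accumulation point of $B(D)$, so $\gamma v_-\ge1-\gamma v_+$. Similarly, $D\subseteq A(D)\cup B(D)$ gives $v_+\le1-\gamma v_-$. Together these give $v_+\le\gamma v_+$, which is impossible.

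Since $\nu$ has no atoms, it has a step density. Thus $J$ consists of finitely many point masses $J(v)$, and
$$J(v)=J(v/\gamma)-\lambda J((1-v)/\gamma).\tag{9}$$
In particular $J(1)=-\lambda J(0)\ne0$. From now on assume $\gamma\ne\frac12$, so that $\lambda^2\ne1$.

*The number $x=1/\gamma$ is an algebraic unit.* Equation (9) at $v$ and $1-v$ gives
$$(1-\lambda^2)J(v/\gamma)=J(v)+\lambda J(1-v).$$
Hence $\gamma D\subseteq D\cup(1-D)$. Because $1\in D$, multiplication by $\gamma$ maps the nonzero, finitely generated additive group spanned by $D$ into itself. So $\gamma$ is an algebraic integer. By (9), multiplication by $\lambda$ maps the group spanned by the values of $J$ into itself. So $x=1+\lambda$ is also an algebraic integer. Thus $x>1$ is a unit, and its degree is at least two.

*The unit is the golden ratio.* Let $x_1\ne x_2$ be conjugates of $x$. Consider the finitely generated field generated by $x$, $D$ and the values of $J$. Choose embeddings $\iota_1,\iota_2$ of it into $\mathbb C$ with $\iota_i(x)=x_i$. Place mass $\iota_2(J(v))$ at $\iota_1(v)$ for each $v\in D$. The resulting nonzero measure satisfies (8), with $\gamma$ replaced by $1/x_1$ in the maps and with $\lambda$ replaced by $x_2-1$.

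By the Vandermonde determinant, this measure has a first nonzero moment, say of order $k$. Comparing $k$th moments in (8) gives
$$x_1^k=x_2\quad(k\text{ odd}),\qquad x_1^k=2-x_2\quad(k\text{ even}).$$
Let $\varrho>1$ be the largest modulus of a conjugate of $x$. The odd case gives $\varrho^k=\varrho$, hence $k=1$ and $x_1=x_2$, which was excluded. In the even case $\varrho^k$ is the largest modulus of a conjugate of $2-x$. So $k$ does not depend on the pair. Then $x_1$ determines $x_2$, and $x$ is quadratic.

Let $x$ have trace $\tau$ and norm $n=\pm1$. Taking norms gives $4-2\tau+n=n^k=1$. The solution $(\tau,n)=(2,1)$ gives $x=1$. The other solution gives $x^2-x-1=0$, so $\gamma=\varphi$. ∎

**Lemma 2:** Suppose $|a_t|\le(1-\gamma)\delta$ for all $t$, with $\delta$ sufficiently small. Put $Z_t=\sum_{l=0}^t\gamma^la_{t-l}$ and $\alpha=\log r/\log\gamma$. Let $k$ be a positive integer with $\gamma^k\le\delta^2$ and $|1-2\beta|^k\le\delta^{2\alpha}$.

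(a) There is $n\le k$, with $r^n=O(\delta^\alpha)$, such that a repeat at time $t$ implies that no send occurs in $[t-n,t)$.

(b) Let $t-s\ge3k$, and let $Y,\zeta$ be $\mathcal G_s$-measurable with $|Z_t-Y|\le\zeta$. With $\zeta'=\zeta+C\delta^2$,
$$\tfrac\beta2\Phi(\pm Y-\zeta')-Ck\delta^{2\alpha}\le\mathbf P(R_t=\pm1|\mathcal G_s)\le\tfrac\beta2\Phi(\pm Y+\zeta')+Ck\delta^{2\alpha}.$$

(c) If moreover $(\gamma,r)\in\mathcal E$ and $|Y|\le\delta$, then for a constant $\kappa>0$,
$$\mathbf E[R_t|\mathcal G_s]=\kappa Y+O(\zeta+k\delta^2),\qquad\mathbf P(|p_t|\le\delta^2\,|\,\mathcal G_s)=O(\zeta+\delta^2).$$

(d) Let $s\le t-k$, and let $\rho\in[-1,1]$ be $\mathcal F_s$-measurable. If $|\mathbf E[R_\tau|\mathcal F_s]-\rho|\le\varepsilon$ for $t-k\le\tau\le t$, then $\mathbf E[\Delta_t|\mathcal F_s]=\rho+O(\varepsilon+\delta^{2\alpha})$.

*Proof:* By induction in (1), $p_t=Z_t-\sigma_tu_t$, where $u_0=0$ and $0\le u_t\le\gamma(1+\delta)<1$. Indeed, $u_{t+1}$ equals $\gamma u_t$ after silence, $\gamma(1+u_t)$ after a repeat, and $\gamma(1-u_t)$ after any other send. A send is a repeat if $u_t<\sigma_tZ_t$, and only if $u_t\le\sigma_tZ_t\le\delta$.

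Comparison with (7) gives $|u_t-\bar u_t|\le2\gamma\delta/(1-\gamma)$. Both quantities vanish until the first send, both are multiplied by $\gamma$ during silence, and $\bar u_t\ge\gamma(1-\gamma)$ just after a send. Hence
$$|u_t-\bar u_t|\le\frac{2\delta}{(1-\gamma)^2}\,\bar u_t\quad\text{for all }t.\tag{10}$$

(a) By (10), a repeat implies $\bar u_t\le2\delta$. Let $n$ be the largest integer with $\gamma^n(1-\gamma)>2\delta$. Then $\bar u_t\le2\delta$ excludes sends in $[t-n,t)$. Also $n\le k$ and $r^n=\gamma^{\alpha n}=O(\delta^\alpha)$.

(b) Let $U^*$ be the value at time $t$ of (7) restarted from zero at $t-k$. It is within $\delta^2$ of $\bar u_t$, and can be coupled within $\delta^2$ of $U$. Let $\sigma^*$ be $\sigma_{t-2k}$ with its sign reversed once for each send in $[t-2k,t)$. Then $\sigma_t=\sigma^*$ unless that interval contains a repeat.

Let $E$ be the event that there is such a repeat and $\bar u_t\le2\delta$. It requires two disjoint silent runs of length $n$ in $[s,t)$, one ending just before the repeat and one just before $t$. Thus $\mathbf P(E|\mathcal G_s)\le2kr^{2n}$. Outside $E$, (10) gives
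$$\{b_t=1,\sigma^*=\pm1,U^*<\pm Y-\zeta'\}\subseteq\{R_t=\pm1\}\subseteq\{b_t=1,\sigma^*=\pm1,U^*\le\pm Y+\zeta'\}.$$
Condition on $\mathcal G_{t-2k}$ and on $b_{t-k},\dots,b_t$. The parity of the remaining $k$ coins makes $\sigma^*$ uniform up to an error $|1-2\beta|^k$. Finally, $b_t$, $U^*$ and $\mathcal G_s$ are independent. This proves (b) after enlarging $C$.

(c) By Lemma 1, $\Phi$ is Lipschitz and $\frac\beta2(\Phi(Y)-\Phi(-Y))=\kappa Y$. So (b) gives the first claim. If $|p_t|\le\delta^2$, then $\big|u_t-|Z_t|\big|\le\delta^2$. By (10), $\big|U^*-|Y|\big|\le\zeta+O(\delta^2)$, which has conditional probability $O(\zeta+\delta^2)$.

(d) We have $\sigma_{\tau+1}=(1-2b_\tau)\sigma_\tau+2R_\tau$. Taking conditional means and iterating $k$ times gives $\mathbf E[\sigma_t|\mathcal F_s]=\rho/\beta+O(\varepsilon+\delta^{2\alpha})$. Now use $\Delta_t=2R_t-b_t\sigma_t$. ∎

**Lemma 3:** Let $(\gamma,r)\notin\mathcal E$. There are $m_0,\pi_0,H>0$ with the following property. For every $c>0$, some law on $[-\frac12,\frac12]$ with mean at least $m_0$, fed i.i.d. to an encoder of scale $c$, gives:

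(i) $\mathbf ES_s(\Delta)\le H$ for all $s$, and $\mathbf P(S_0(\Delta)=0)\ge\pi_0$;

(ii) $\mathbf E[\Delta_t|\mathcal F_s]\le-h$ whenever $t-s\ge t_0$, for some $h>0$ and $t_0$ that may depend on $c$.

*Proof:* We use a standard fact. The maximum of a random walk with bounded i.i.d. increments and negative drift has finite mean, and is zero with positive probability.

*Small scales.* Let $g_t=\frac12$ (a spike) with probability $\theta$, and $g_t=-\theta/4$ otherwise. Its mean is at least $\theta/4$. Let $n$ be least with $\gamma^n/(2(1-\gamma))\le\theta/8$, and fix $\theta$ so small that $2n\theta<\beta$. Suppose $c<c_0:=\theta(1-\gamma)/8$.

If $(t-n,t]$ contains no spike, then $cp_t\le-\theta/8+c/(1-\gamma)<0$. Writing $I_t$ for the spike indicator, we get
$$\Delta_t\le-b_t+2\sum_{t-n<\tau\le t}I_\tau.$$
This proves (ii). Partial sums from time $s$ are bounded by a walk with increments $2nI_t-b_t$, plus $2n^2$. The extra term is absent when $s=0$. This proves (i).

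*A misleading noise law.* Put $\Psi(z)=r^{-l}\Phi(\gamma^lz)$ for any $l\ge0$ with $\gamma^lz<1-\gamma$. By Lemma 1(a), $\Psi$ is well defined and continuous, and $\Psi(\gamma z)=r\Psi(z)$. Let $\psi(z)=\Psi(z)-\Psi(-z)$.

By Lemma 1(b), there are $z_1,z_2\in(0,1]$ with $\psi(z_1)/z_1<\psi(z_2)/z_2$. The mean-zero variable $X'$ on $\{z_1,-z_2\}$ then has $\mathbf E\psi(X')<0$. Let $X_l$ be i.i.d., equal to a copy of $X'$ with probability $\vartheta$ and to zero otherwise. Put $Z^\circ=\sum_{l\ge0}\gamma^lX_l$. Splitting at the index $L$ of the first nonzero term gives
$$\mathbf E\psi(Z^\circ)=\mathbf E[r^L]\;\mathbf E\psi(X'+\gamma Z'),$$
where $Z'$ is an independent copy of $Z^\circ$. As $\vartheta\to0$, the bounded variable $Z'$ tends to zero in probability. So this expression is negative for some $\vartheta>0$.

Now add a small constant $m_1>0$ to every $X_l$, keeping the same notation. By continuity we obtain $|X_l|\le2$, $\mathbf EX_l=m_1$, and
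$$q_+<q_-,\qquad\text{where }q_\pm=\tfrac\beta2\mathbf E\Psi(\pm Z^\circ).$$

*Large scales.* Let $c\ge c_0$. Take the least $j\ge j_0$ with $c\gamma^j\le\frac14$, where $j_0$ is a large constant. Put $g_t=c\gamma^jX_t$. Its mean is at least $m_1\min\{\gamma/4,c_0\gamma^{j_0}\}$, whatever $c$ is.

Apply Lemma 2(b) with $\delta=2\gamma^j/(1-\gamma)$, $k=O(j)$, $Y=Z_t$ and $\zeta=0$. Given $\mathcal F_s$, the variable $\gamma^{-j}Z_t$ can be coupled within $O(\gamma^{3k})$ of $Z^\circ$. By scaling and the uniform continuity of $\Psi$ on bounded sets,
$$\mathbf P(R_t=\pm1|\mathcal F_s)=r^j(q_\pm+o(1))\qquad(t-s\ge3k).\tag{11}$$
Here $o(1)$ tends to zero as $j\to\infty$, uniformly in $s$, $t$ and the past. Lemma 2(d) gives (ii) for large $j_0$.

For (i), let $\tau$ be a stopping time at which a send occurs, and condition on $\mathcal F_{\tau+1}$. Let $\tau'$ be the next repeat, and let $\Lambda$ be the conditional mean of $\tau'-\tau$. Let $N_\pm$ count the repeats of sign $\pm$ in $(\tau+3k,\tau'+3k]$. Since $\{\tau<s\le\tau'\}\in\mathcal F_s$, summing (11) gives
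$$\mathbf EN_\pm=\Lambda r^j(q_\pm+o(1)).$$
As $N_-\le3k+1$ and $q_->0$, the number $\Lambda$ is finite.

The counts $N_\pm$ differ from $\mathbf 1\{R_{\tau'}=\pm1\}$ only through repeats in the $3k$ steps after $\tau$ or after $\tau'$. By Lemma 2(a), their expected number is at most $6kr^n=o(1)$. The probabilities of the two signs sum to one, so
$$\mathbf P(R_{\tau'}=1|\mathcal F_{\tau+1})=\frac{q_+}{q_++q_-}+o(1).$$
For large $j_0$ this is below a fixed number less than $\frac12$.

Thus the repeats after the first send at or after time $s$ are dominated by a fixed random walk with negative drift. By (2), $S_s(\Delta)$ is at most $2$ plus the maximum of that walk. For $s=0$, the additive $2$ is unnecessary on the event $\{b_0=1,X_0<0\}$, because then $R_0=0$ and $\sigma_t\le\sigma_0$. This event has a fixed probability, which is positive because $q_->0$. This proves (i). ∎

**Lemma 4:** Let $\gamma=r=\frac12$ and $|a_\tau|\le\frac12$ for all $\tau$. Suppose $|a_\tau-a^\circ_\tau|\le\zeta$ for $s\le\tau\le t$, where $\zeta$ and $a^\circ_\tau\in[-\frac12,\frac12]$ are $\mathcal G_s$-measurable. Then
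$$\mathbf E[\Delta_t|\mathcal G_s]=a^\circ_t+O(\zeta+2^{s-t}),\qquad\mathbf P(|p_t|\le6\zeta\,|\,\mathcal G_s)=O(\zeta+2^{s-t}).$$

*Proof:* By induction $|e_\tau|\le1$. On the circle $\mathbb R/2\mathbb Z$ the two signs coincide, so $e_{\tau+1}\equiv a_\tau+e_\tau/2+b_\tau$.

Set $y_s=e_s$. Given $y_\tau$ within circle distance $2\zeta$ of $e_\tau$, choose a real representative $y$ with $|y-e_\tau|\le2\zeta$. Put $y_{\tau+1}\equiv a^\circ_\tau+y/2+b_\tau$. The circle distance remains at most $2\zeta$.

Given $\mathcal G_\tau$, the point $y_{\tau+1}$ is uniform on the two solutions of $2(y'-a^\circ_\tau)\equiv y_\tau$. Hence, given $\mathcal G_s$, the point $y_t$ is uniform on $2^{t-s}$ equally spaced points. The conditional probability that $e_t$ lies in any interval is therefore within $O(\zeta+2^{s-t})$ of its value under the uniform law on $[-1,1]$.

Under that law, $\operatorname{sign}(a^\circ_t+e/2)$ has mean $2a^\circ_t$. Both claims follow from $|p_t-a^\circ_t-e_t/2|\le\zeta$ and $\mathbf Eb_t=\frac12$. ∎

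**Lemma 5:** Under Assumptions 2 and 3, let $\gamma\le\frac23$ and let the step be a constant $\eta$. Fix a coordinate $j$ and $s=t-2N\ge0$. Put
$$a^\circ_{\tau,i}=\partial_j\ell(x_s,\xi_{\tau,i})/c,\qquad\zeta=2N\eta\sqrt d/c.$$
Then $|a_{\tau,i}-a^\circ_{\tau,i}|\le\zeta$ for $s\le\tau\le t$. Moreover, there are $\Theta\in[0,1]$ and $\Delta^\circ_\tau\in[-1,1]$, for $t-N\le\tau\le t$, all measurable for the server's $\mathcal G_{t-N}$, such that
$$|\bar\Delta_\tau-\Delta^\circ_\tau|\le2\Theta,\qquad\mathbf E[\Theta|\mathcal F_s]\le\frac1M\sum_i\sum_{\tau=t-N}^t\mathbf P(|p_{\tau,i}|\le6\zeta\,|\,\mathcal F_s).$$

*Proof:* The first claim follows from $\|x_\tau-x_s\|\le2N\eta\sqrt d$.

At time $t-N$, copy each worker's encoder. Run the copy with the same coins and the inputs $a^\circ_{\tau,i}$. Let $\Delta^\circ_\tau$ be the average message of the copies. Call a copy *bad* if its value of $|p_\tau|$ is at most $3\zeta$ at some $\tau\in[t-N,t]$, and let $\Theta$ be the fraction of bad copies. These quantities use no server coin from time $t-N$ on.

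While a worker and its copy have sent the same messages, their values of $p_\tau$ differ by at most $\zeta/(1-\gamma)\le3\zeta$. So a copy that is not bad agrees with its worker throughout. At the first time a copy becomes bad, its worker has $|p_{\tau,i}|\le6\zeta$. A union bound finishes the proof. ∎
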